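# The U-lemma without convexity: exact semidefinite formulations and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the U-lemma of Yang, Xia and Wang to systems whose nonquadratic part is a nonconvex polynomial in one variable, using multipliers from a fixed finite-dimensional space of functions. As a consequence, a quadratic function regularized by any fixed superquadratic combination of rational powers of the norm is minimized exactly by a semidefinite program. If the weights of five such powers are also allowed to vary, no semidefinite description exists, even in the plane.

## 1 Introduction

The S-lemma certifies, by a single multiplier, that two quadratic inequalities have no common solution [9]. The nonlinear Farkas lemma does the same for convex inequalities. Yang, Xia and Wang [14] merged the two in the U-lemma, which treats systems such as
$$f(x)+q_0(z)<0,\qquad g(x)+q_1(z)\le 0,$$
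with $f,g$ quadratic and $q_0,q_1$ convex.

Their first application is the $p$-regularized subproblem, in which $\rho\|x\|^p$ is added to a quadratic function. Hsia, Sheu and Yuan [8] had regarded this problem as out of reach of semidefinite programming (SDP). The U-lemma gives it an exact convex dual, because the regularizer is convex in $\|x\|^2$. Zeng and Pong [15] proved strong duality for a general class of such convex regularizers.

Less is known when the regularizer is not convex in $\|x\|^2$. For $\frac\beta6\|x\|^3+\frac\sigma4\|x\|^4$, Zhou, Liu, Nie and Tang [16] gave an SDP relaxation that is tight if and only if $\|x^*\|(\beta+3\sigma\|x^*\|)\ge0$ at a global minimizer. Cartis and Zhu [4] proved exactness of sums of squares for polynomials with a nonzero linear term, provided the regularization weight is large relative to the other data. Ahmadi, Dibek and Hall [1] treated a quadratic plus a polynomial in one coordinate. Scheiderer [12] showed that convex hulls of curves have semidefinite representations, but this fails for general surfaces [11].

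We ask what remains of the U-lemma when $q_0$ and $q_1$ are not convex. A constant multiplier no longer suffices, while an arbitrary function $\mu(z)$ only restates the S-lemma for each $z$. Polynomial multipliers exist under strict feasibility and compactness, as is known in robust control [2], but that argument gives no degree bound independent of $f$.

We show that for scalar $z$, under a condition at the ends of its interval, **one finite-dimensional space of multipliers serves every $f$**. No strict feasibility is needed. The multipliers involve fractional powers of the distance to the inflection points, so they depend nonlinearly on $q_0$. We also prove that some nonlinear dependence on $q_0$ is unavoidable.

Section 2 collects the known results that we use. Section 3 proves the new alternative lemma. Section 4 applies it to regularized subproblems and to multi-well potentials, with an exact formulation and an impossibility theorem for each.

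## 2 Preliminaries

We write $v(\cdot)$ for an optimal value, $\|\cdot\|$ for the Euclidean norm and $I$ for the identity matrix. A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality. Throughout,
$$f(x)=x^TAx+a^Tx+a_0,\qquad g(x)=x^TBx+b^Tx+b_0$$
are quadratic functions on $\mathbb R^n$, with $A,B$ symmetric.

With one constraint, the U-lemma reads as follows.

**Theorem 2.1 (U-lemma [14]).** *Let $q_0,q_1$ be convex on a convex set $\Omega$, and let $g(\tilde x)+q_1(\tilde z)<0$ for some $\tilde x$ and some $\tilde z\in\operatorname{relint}\Omega$. The system $f(x)+q_0(z)<0$, $g(x)+q_1(z)\le0$, $z\in\Omega$ is unsolvable if and only if $f+q_0+\mu(g+q_1)\ge0$ on $\mathbb R^n\times\Omega$ for some constant $\mu\ge0$.*

Our positive results use the next two theorems.

**Theorem 2.2 (S-lemma with equality [13]).** *Suppose that $B\ne0$ and that $g$ takes both signs. If $f\ge0$ on $\{g=0\}$, then $f+\mu g\ge0$ on $\mathbb R^n$ for some $\mu\in\mathbb R$.*

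**Theorem 2.3 ([5, 6]).** *The univariate symmetric matrix polynomials of given size and bounded degree that are positive semidefinite on a given interval form a spectrahedral shadow.*

Our negative results use Scheiderer's criterion. The form below follows by applying it to the set of point evaluations and taking a semialgebraic section; see also [7, Section 5].

**Theorem 2.4 ([11]).** *Let $V$ be a finite-dimensional space of semialgebraic functions on $\mathbb R^n$ whose nonnegative members form a spectrahedral shadow. Then there is a finite-dimensional space $U$ of semialgebraic functions such that each nonnegative member of $V$ is a sum of squares of members of $U$.*

We also use two standard facts. A semialgebraic function is analytic on a dense open set. If a polynomial $P$ equals $\sum_i P_i^2$, then the exponents of each $P_i$ lie in half the Newton polytope of $P$ [10].

## 3 An alternative lemma without convexity

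Fix $g$ with $B\neq0$, and let $J$ be the interior of the interval $g(\mathbb R^n)$. Fix real polynomials $q_0,q_1$ and a nonempty open interval $\Omega\subseteq\mathbb R$, and put $s=-q_1$. We make two assumptions.

- **(A1)** $s'>0$ on $\Omega$, and $T:=s(\Omega)\subseteq J$.
- **(A2)** At each end of $T$, either $\varphi:=q_0\circ s^{-1}$ is convex near that end, or that end is a finite endpoint of $J$.

Between the ends, $\varphi$ may have any number of inflection points, of any order. Its slope at $s(z)$ is $\Lambda(z):=q_0'(z)/s'(z)$.

**Theorem 3.1 (Nonconvex U-lemma).** *Under (A1) and (A2), there is a finite-dimensional space $\mathcal L$ of functions on $\Omega$ such that, for every quadratic $f$, the following are equivalent:*

*(i) The system $f(x)+q_0(z)<0$, $g(x)+q_1(z)=0$, $z\in\Omega$ has no solution.*

*(ii) There is $\mu\in\mathcal L$ such that*
$$f(x)+q_0(z)+\mu(z)\big(g(x)+q_1(z)\big)\ge0\qquad\forall x\in\mathbb R^n,\ z\in\Omega .$$

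*Moreover, the quadratics $f$ that satisfy (i) form a spectrahedral shadow.*

The difficulty is that $\mu$ can be forced to take prescribed values at points that depend on $f$ and accumulate at an inflection point. The following lemma of Müntz type meets all such conditions within one space. Put
$$\delta(u,r)=\frac{|u-r|}{u+r}\qquad(u,r\ge0,\ u+r>0).$$

**Lemma 3.2.** *Let $N\ge1$, $\varepsilon>0$ and $1<u_1<u_2$. Let $\nu_0$ be continuous on $[0,\infty)$ and zero on $[u_1,\infty)$. There is an integer $K$ such that, for any $r_1,\dots,r_m\ge u_2$ with $m\le N$, some $\nu\in\operatorname{span}\{u^{j/K}:0\le j\le2K\}$ satisfies*
$$|\nu(u)-\nu_0(u)|\le\varepsilon(1+u)^2\prod_{j=1}^m\delta(u,r_j)\qquad\forall u\ge0 .$$

*Proof.* The functions $u^\gamma/(1+u)$, with $\gamma\in[0,1)$ rational, span a dense subspace of $C_0([0,\infty))$. Indeed, let a finite signed measure $\pi$ annihilate them. The function
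$$\gamma\mapsto\int_{(0,\infty)}\frac{u^\gamma}{1+u}\,d\pi$$
is holomorphic for $0<\operatorname{Re}\gamma<1$ and vanishes at the rationals there, so it is zero. Uniqueness of the Fourier transform on $\operatorname{Re}\gamma=\frac12$ gives $\pi=0$ on $(0,\infty)$. Taking $\gamma=0$ then gives $\pi(\{0\})=0$.

Let $\Pi(u)=\prod_j\big(1-(u/r_j)^{1/N}\big)$. Since $|1-y^{1/N}|\le2\delta(y,1)\max(1,y)^{1/N}$ for $y\ge0$,
$$|\Pi(u)|\le2^N(1+u)\prod_j\delta(u,r_j).$$
Extend $\nu_0/\Pi$ by zero beyond $u_1$. It depends continuously on the numbers $r_j^{-1/N}\in[0,u_2^{-1/N}]$, so these functions lie in a compact subset of $C_0([0,\infty))$.

By density and compactness, there is one multiple $K$ of $N$ such that each of them has an approximant $\psi\in\operatorname{span}\{u^{j/K}:0\le j\le K\}$ with $|\psi-\nu_0/\Pi|\le2^{-N}\varepsilon(1+u)$. Take $\nu=\psi\Pi$. ∎

*Proof of Theorem 3.1.* Clearly (ii) implies (i). Let $f$ satisfy (i), and define
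$$w(\sigma)=\sup\{-f(x):g(x)=\sigma\}\quad(\sigma\in J),\qquad h(\lambda)=\sup_x\big(-f(x)-\lambda g(x)\big).$$
Then $w\le\varphi$ on $T$, and $h$ is convex.

Call a line $\ell(\sigma)=\lambda\sigma+c$ *valid* if $f+\ell(g)\ge0$ on $\mathbb R^n$, that is, if $c\ge h(\lambda)$. Since $g^{-1}(J)$ is dense, this is equivalent to $\ell\ge w$ on $J$. By Theorem 2.2, a valid line touches $w$ at each point where $w$ is finite. Hence $w$ is finite and concave on $J$.

Call $\lambda$ *admissible* at $z$, or at $\sigma=s(z)$, if
$$G(z,\lambda):=q_0(z)-\lambda s(z)-h(\lambda)\ge0 .$$
The inequality in (ii) says that $\mu(z)$ is admissible at each $z$. The slope of a valid line is admissible wherever that line lies on or below $\varphi$.

Call a subinterval of $\Omega$, or its image in $T$, *good* if one fixed space of the form
$$\operatorname{span}\{1,\Lambda\}\qquad\text{or}\qquad\operatorname{span}\{\Lambda,\ |z-z_0|^{j/K}:0\le j\le 2K\}\tag{1}$$
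contains, for every $f$ satisfying (i), a function admissible throughout the subinterval. In the second case the subinterval must lie on one side of $z_0$. We cover $\Omega$ by finitely many good intervals.

Since $\varphi''(s(z))$ is rational in $z$, finitely many inflection points cut $T$ into pieces on which $\varphi$ is alternately convex and strictly concave.

**Step 1: convex pieces.** Take a convex piece, including those of its endpoints that lie in $T$. Separate the strict epigraph of $\varphi$ over this piece from the hypograph of $w$. The separating line is not vertical, because the piece has interior points in $J$. It is therefore valid and lies on or below $\varphi$ on the piece. So the piece is good, with a constant multiplier.

**Step 2: concave pieces, away from inflection points.** Let $(\alpha,\beta)$ be a concave piece. By (A2), each endpoint is an inflection point or a finite endpoint of $J$. In either case $\varphi$ extends continuously to it.

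If $\alpha\in T$, let $\ell_-$ be the line from Step 1 for the adjacent convex piece, and let $\lambda_-$ be its slope. Otherwise put $\lambda_-=+\infty$. Define $\ell_+$ and $\lambda_+$ at $\beta$ in the same way, with $\lambda_+=-\infty$ if $\beta\notin T$. The chord slopes satisfy
$$c_+(\sigma):=\frac{\varphi(\beta)-\varphi(\sigma)}{\beta-\sigma}<\varphi'(\sigma)<\frac{\varphi(\sigma)-\varphi(\alpha)}{\sigma-\alpha}=:c_-(\sigma).$$
We use two facts.

- **(F1)** If $\lambda_+\le\varphi'(\sigma)\le\lambda_-$, the tangent to $\varphi$ at $\sigma$ is valid. Indeed, it dominates $\varphi$ on $[\alpha,\beta]$, dominates $\ell_-$ to the left of $\alpha$, and dominates $\ell_+$ to the right of $\beta$.
- **(F2)** If $\lambda_+\ge c_+(\sigma)$, then $\ell_+(\sigma)\le\varphi(\sigma)$, so $\lambda_+$ is admissible at $\sigma$. Likewise, $\lambda_-$ is admissible at $\sigma$ if $\lambda_-\le c_-(\sigma)$.

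Each point of $(\alpha,\beta)$ lies in an open interval $O$, independent of $f$, with
$$\sup_Oc_+\le\inf_O\varphi',\qquad\sup_O\varphi'\le\inf_Oc_-.\tag{2}$$
By (F1) and (F2), one of $\lambda_+$, $\lambda_-$, $\varphi'$ is admissible on all of $O$. Thus $O$ is good.

Since $c_+(\alpha)<\varphi'(\alpha+)$, the first inequality in (2) also holds on some interval $(\alpha,\alpha')$. If $\alpha\notin T$, this interval is good. The endpoint $\beta$ is symmetric to $\alpha$, by reversing the signs of $g$, $s$ and $z$. It remains to treat a right neighbourhood of an inflection point $\alpha\in T$.

**Step 3: inflection points.** Translate so that $\alpha=s(0)=0$. Subtract the tangent at $0$ from $\varphi$, and add its composition with $g$ to $f$. Then rescale $z$, and multiply $f$ and $q_0$ by a positive constant. These operations preserve the form (1), and give an odd $d\ge3$ with
$$s(z)=z+O(z^2),\qquad q_0(z)=-z^d+O(z^{d+1}).$$
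The slope and intercept of the tangent at $s(z)$ are
$$\Lambda(z)=-dz^{d-1}(1+O(z)),\qquad H(z):=q_0(z)-s(z)\Lambda(z)=(d-1)z^d(1+O(z)).$$
Fix $\eta>0$ small enough that these leading terms, and that of $\Lambda'$, dominate on $[-2\eta,2\eta]\subset\Omega$. All constants below, including $c$, $C$ and those in $O(\cdot)$, are independent of $f$. We show that $(0,\tau_0]$ is good for a small constant $\tau_0\le\eta/2$.

Three cases are immediate.

- By Step 2, either $\lambda_+$ is admissible on $(0,\eta]$, or $\lambda_+\le\Lambda$ there. We may assume the latter.
- If $\lambda_-\ge0$, then $\Lambda$ is admissible by (F1).
- If $\lambda_-\le\Lambda(\tau_0)$, then $\lambda_-$ is admissible on $(0,\tau_0]$ by (F2).

So let $\lambda_-=\Lambda(\tau)$ with $0<\tau<\tau_0$. From (F1) and from $\ell_-(s(-\tau))\le q_0(-\tau)$ we obtain
$$\Delta(t):=H(t)-h(\Lambda(t))\ge0\qquad(\tau\le t\le\eta),\tag{3}$$
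$$h(\Lambda(\tau))\le\big(-(d-1)+O(\tau)\big)\tau^d.\tag{4}$$

*(a) Admissible values for small $z$.* Put $u_i=1+i\kappa$ for $i=1,\dots,4$, with $\kappa>0$ so small that $u_4\le2$ and $u_4^{d-1}\le d$. Any $\lambda\in[\Lambda(u_4\tau),\Lambda(\tau)]$ equals $(1-\theta)\Lambda(\tau)+\theta\Lambda(2\tau)$ with $\theta\in[0,1]$ and $\theta=O(\kappa)$. Convexity of $h$, (3) and (4) give
$$G(u\tau,\lambda)\ge\big(du-u^d+d-1-C(\kappa+\tau)\big)\tau^d\qquad(0\le u\le u_4).$$
Here $du-u^d\ge0$. Fix $\kappa$ small. Then, for small $\tau_0$,
$$\text{each }\lambda\in[\Lambda(u_4\tau),\Lambda(\tau)]\text{ is admissible at each }z\in[0,u_4\tau].\tag{5}$$

*(b) A lower bound for $\Delta$.* We claim that there are a constant $N$ and numbers $r_1,\dots,r_m\ge0$ depending on $f$, with $m\le N$, such that
$$\Delta(t)\ge c\,t^dD(t)\quad(\tau<t<\eta),\qquad D(t):=\prod_j\delta(t,r_j).\tag{6}$$

By (3), $h$ is finite on the open interval $(\Lambda(\eta),\Lambda(\tau))$. On this interval $A+\lambda B\succeq0$, so its kernel is constant, and $a+\lambda b$ is orthogonal to that kernel. Cramer's rule on the orthogonal complement gives $h=P/Q$ there, where $P,Q$ are polynomials of degree at most $n+1$ and $Q$ has no zero in the interval. Hence
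$$R(t):=s'(t)^{n+2}\big[H(t)Q(\Lambda(t))-P(\Lambda(t))\big]$$
is a polynomial whose degree is bounded by a constant $N$.

Let $\tau<t<\eta$. As $d-1$ is even, there is $\bar t\in[-2t,0)$ with $\Lambda(\bar t)=\Lambda(t)$. These two parallel tangents have intercepts $H(t)\ge t^d$ and $H(\bar t)<0$. Therefore
$$t^d\le H(t)-H(\bar t)=\frac1{Q(\Lambda(t))}\left(\frac{R(t)}{s'(t)^{n+2}}-\frac{R(\bar t)}{s'(\bar t)^{n+2}}\right).\tag{7}$$
In particular $R\not\equiv0$. Let $\zeta_j$ be its complex roots, with multiplicity, and put $r_j=|\zeta_j|$.

If $D(t)=0$, then (6) follows from (3). Otherwise $R(t)\ne0$ and $|\bar t-\zeta_j|/|t-\zeta_j|\le2/\delta(t,r_j)$. The first term on the right of (7) is $\Delta(t)$, so
$$t^d\le\Delta(t)\left(1+C\,\frac{|R(\bar t)|}{|R(t)|}\right)\le(1+2^NC)\frac{\Delta(t)}{D(t)}.$$
This proves (6).

*(c) Admissible values for larger $z$.* There is a constant $\varepsilon_1>0$ such that
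$$u_3\tau\le z\le\eta/2,\quad|\lambda-\Lambda(z)|\le\varepsilon_1z^{d-1}D(z)\quad\Longrightarrow\quad G(z,\lambda)\ge0.\tag{8}$$
Indeed, $|\Lambda'|$ is comparable to $z^{d-2}$ on $[z/2,2z]$. For small $\varepsilon_1$ we can thus write $\lambda=\Lambda(t)$, with $|t-z|\le C\varepsilon_1zD(z)$ and $\tau<t<\eta$.

Each $\delta(\cdot,r_j)$ is $(1/z)$-Lipschitz on $[z/2,2z]$, and $D(z)\le\delta(z,r_j)$. So $D(t)\ge2^{-N}D(z)$ when $\varepsilon_1$ is small. Using $H'=-s\Lambda'$ and (6), we get
$$G(z,\lambda)=\Delta(t)-\int_z^t\Lambda'(y)\big(s(z)-s(y)\big)\,dy\ \ge\ c\,z^dD(z)-C\varepsilon_1^2z^dD(z)^2.$$
Since $D\le1$, this is nonnegative for small $\varepsilon_1$.

*(d) The multiplier.* Apply Lemma 3.2 with a small constant $\varepsilon$, with $\nu_0(u)=d\max(u_1^{d-1}-u^{d-1},0)$, and with those points $r_j/\tau$ that are at least $u_2$. The integer $K$ does not depend on $f$. Put
$$\mu(z)=\Lambda(z)-\tau^{d-1}\nu(z/\tau).$$
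Whatever the value of $\tau$, this function lies in the second space of (1), with $z_0=0$. Write $u=z/\tau$.

If $u\le u_3$, then $\mu(z)/\tau^{d-1}=-d\max(u,u_1)^{d-1}+O(\varepsilon+\tau)$. For small $\varepsilon$ and $\tau_0$, (5) applies.

If $u\ge u_3$, then $\nu_0(u)=0$, and each factor of $D(z)$ that was omitted in applying the lemma is at least $\delta(u_3,u_2)$. Since $d\ge3$,
$$|\mu(z)-\Lambda(z)|\le C\varepsilon\tau^{d-1}(1+u)^2D(z)\le4C\varepsilon z^{d-1}D(z).$$
For small $\varepsilon$, (8) applies.

The constants were chosen in the order $\eta,\kappa,\varepsilon_1,\varepsilon,\tau_0$, and none depends on $f$. Thus $(0,\tau_0]$ is good.

**Step 4: assembling the pieces.** By Steps 1–3 and compactness of the remaining part of each concave piece, finitely many good intervals cover $\Omega$. Make them disjoint, and let $\mathcal L$ be the direct sum of their spaces (1). Then (i) implies (ii).

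On each of these intervals, multiply the inequality in (ii) by $s'(z)>0$. If fractional powers occur, substitute $z=z_0\pm y^K$. The inequality then says that a matrix polynomial of bounded degree, with coefficients affine in $(f,\mu)$, is positive semidefinite on an interval. The last assertion follows from Theorem 2.3. ∎

**Remark 3.3.** For the constraint $g(x)+q_1(z)\le0$, apply the theorem to $g(x)+x_{n+1}^2$. Statement (ii) then forces $\mu\ge0$. If $\varphi$ is convex, only Step 1 is needed, and the multiplier is constant as in Theorem 2.1.

**Remark 3.4.** Assumption (A2) cannot be omitted. Take $g=x_1-x_2^2+x_3^2$, $q_0=-2z^3$, $q_1=-z^2$, $\Omega=(0,\frac13)$, and
$$f_\varepsilon=\tfrac{3\varepsilon}2\,g+\tfrac9{8\varepsilon}\big(x_1-\tfrac{\varepsilon^2}3\big)^2+x_3^2,\qquad 0<\varepsilon<\tfrac13 .$$
The value $-\frac{3\varepsilon}2-\nu$ is admissible at $z$ exactly when $0\le\nu\le1$ and
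$$-2z^3+\tfrac{3\varepsilon}2z^2+\nu\big(z^2-\tfrac{\varepsilon^2}3\big)-\tfrac{2\varepsilon}9\nu^2\ge0 .$$
The choice $\nu=\max(0,3z-\frac{3\varepsilon}2)$ works, so $f_\varepsilon$ satisfies (i). Every admissible choice has $\nu(\varepsilon)=\frac{3\varepsilon}2$, and $\nu(z)\le18z^2/\varepsilon$ for $z\le\varepsilon/2$. Thus
$$\sup|\nu|\le1,\qquad \frac3{2\varepsilon}\le\sup\frac{|\nu(z)|}{z^2}<\infty.$$
Any two norms on a finite-dimensional space are equivalent, so no such space contains multipliers for all $\varepsilon$.

## 4 Applications

We now apply Theorem 3.1 to two nonconvex problems. In both, the quadratic data enter the semidefinite formulation affinely, and we show that the nonquadratic data in general cannot.

The tool for the negative results is a weighted version of Scheiderer's local argument [11]; see [3] for related obstructions.

**Lemma 4.1.** *Let $U$ be a finite-dimensional space of analytic germs at $0\in\mathbb R^2$, and let $i,j,k$ be positive integers. Suppose that each $F_\varepsilon$ is a sum of squares from $U$, and that $\varepsilon^{-k}F_\varepsilon(\varepsilon^iu,\varepsilon^jv)$ converges uniformly on $[0,1]^2$ to a polynomial $P$ as $\varepsilon\downarrow0$. Then $P$ is a sum of squares of polynomials.*

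*Proof.* Give $u,v$ the weights $i,j$, and choose a basis of $U$ adapted to the filtration by weighted order of vanishing. The lowest weighted homogeneous parts of its members are linearly independent.

Evaluate the basis at $(\varepsilon^iu,\varepsilon^jv)$ and divide each member by its leading power of $\varepsilon$. The resulting vector $e_\varepsilon$ converges uniformly to a vector $e$ of linearly independent polynomials. The rescaled $F_\varepsilon$ equals $e_\varepsilon^TM_\varepsilon e_\varepsilon$ for some $M_\varepsilon\succeq0$.

Since $\int_{[0,1]^2}ee^T\succ0$, integration shows that $M_\varepsilon$ is bounded. A limit point $M\succeq0$ gives $P=e^TMe$. ∎

### 4.1 Regularized subproblem with several powers

Let $0<p_1<\dots<p_k$ be rational, and consider
$$({\rm RS})\qquad\min_{x\in\mathbb R^n}\ x^TAx+a^Tx+\sum_{j=1}^k\rho_j\|x\|^{p_j},$$
where $p_k>2$ and $\rho_k>0$. The other weights may have any sign. The case $k=1$ is treated in [14], and the exponents $(3,4)$ in [16].

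Choose a positive integer $m$ such that every $mp_j$ is an integer, and set
$$g=\|x\|^2,\qquad q_0=\sum_j\rho_jz^{mp_j},\qquad q_1=-z^{2m},\qquad\Omega=(0,\infty).$$
Then $T=J=(0,\infty)$, and $\varphi(\sigma)=\sum_j\rho_j\sigma^{p_j/2}$ is convex near infinity. So (A1) and (A2) hold. Applying Theorem 3.1 to $f=x^TAx+a^Tx-t$, and using continuity at $x=0$, gives the following.

**Corollary 4.2.** *For each $n$ and each such regularizer, there is a finite-dimensional space $\mathcal L$ such that, for all $A$ and $a$,*
$$v({\rm RS})=\max_{t\in\mathbb R,\ \mu\in\mathcal L}\left\{t:\begin{pmatrix}A+\mu(z)I&a/2\\a^T/2&q_0(z)-\mu(z)z^{2m}-t\end{pmatrix}\succeq0\quad\forall z>0\right\}.$$
*This is a finite semidefinite program whose constraints are affine in $(A,a,t)$ and the auxiliary variables.*

Unlike the exactness results of [4, 16], the corollary puts no condition on the quadratic data or on the minimizer. Since $(A,a,t)$ enter affinely, the inequality $v({\rm RS})\ge t$ can also serve as a constraint in which they are decision variables.

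The weights cannot in general be made variables too.

**Theorem 4.3.** *Let $n\ge2$, and suppose that at least five of the exponents $p_j$ differ from $2$. Then*
$$\Big\{(f,\rho):f(x)+\sum_j\rho_j\|x\|^{p_j}\ge0\quad\forall x\in\mathbb R^n\Big\}$$
*is not a spectrahedral shadow. In particular, this holds for quadratics plus polynomials of degree six in $\|x\|$.*

*Proof.* Passing to a linear section, we may assume that there are exactly five exponents, none equal to $2$. Suppose that the cone is a shadow, and take $U$ from Theorem 2.4. The restrictions of its members to the $(x_1,x_2)$-plane are analytic near some nonzero point. Our function space is invariant under rotations and dilations, so we may take this point to be $(1,0)$.

Let $W=\operatorname{span}\{1,r^2,r^{p_1},\dots,r^{p_5}\}$. By Descartes' rule, a nonzero member of $W$ has at most six positive zeros, counted with multiplicity. It can have six only if all seven of its coefficients are nonzero. Hence there are $\omega,\psi\in W$ with
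$$\omega(r)=(r-1)^6+O((r-1)^7),\qquad\psi(r)=r+O((r-1)^7).$$
Moreover, $\omega>0$ on $[0,\infty)\setminus\{1\}$, and $\omega$ grows like the highest power in $W$. So there is $C>0$ such that, for all $r\ge0$,
$$|\psi(r)-r|\le C\omega(r),\qquad\min\{(r-1)^6,(r-1)^2\}\le C\omega(r).\tag{9}$$

For $0<\varepsilon\le1$, put $c=1+\varepsilon^2$, $r=\|x\|$, and
$$F_\varepsilon(x)=(x_1-c)^2-\big(r^2-2c\psi(r)+c^2\big)+C(4+\varepsilon^{-8})\omega(r).$$
This function belongs to our space. By (9),
$$F_\varepsilon(x)\ge(x_1-c)^2-(r-c)^2+C\varepsilon^{-8}\omega(r).$$
If $r\le c$, then $|x_1-c|\ge c-r$. If $r>c$, then $r-1>\varepsilon^2$, and (9) gives $(r-c)^2\le(r-1)^2\le C\varepsilon^{-8}\omega(r)$. In both cases $F_\varepsilon(x)\ge0$. Hence $F_\varepsilon$ is a sum of squares from $U$.

In the plane, take the polar radius to be $1+\varepsilon^2u$ and the polar angle to be $\sqrt2\,\varepsilon v$. Then $x_1-c=\varepsilon^2(u-v^2-1)+O(\varepsilon^4)$, so
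$$\varepsilon^{-4}F_\varepsilon\ \longrightarrow\ Cu^6+v^4+2v^2-2uv^2 .$$
By Lemma 4.1, this limit is a sum of squares of polynomials.

Its Newton polytope allows only the monomials $u^3,v,v^2,uv$ in those polynomials. The coefficient of $u^2v^2$ in the limit is zero, so $uv$ does not occur. But then no product yields $uv^2$, a contradiction. ∎

### 4.2 Multi-well potential problem

The double-well problem adds the square of a quadratic function to $f$. More generally, consider
$$({\rm MW})\qquad\min_{x\in\mathbb R^n}\ f(x)+\varphi(g(x)),$$
where $\varphi$ is a polynomial of even degree with positive leading coefficient, and $B\ne0$ may be indefinite. Assumptions (A1) and (A2) hold with $q_0=\varphi$, $q_1=-z$ and $\Omega=J$.

**Corollary 4.4.** *For each such $g$ and $\varphi$, the set $\{(f,t):v({\rm MW})\ge t\}$ is a spectrahedral shadow.*

For indefinite $g$, we can determine exactly when $\varphi$ may vary as well.

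**Theorem 4.5.** *Let $g$ be a nondegenerate indefinite quadratic form on $\mathbb R^n$, with $n\ge3$. The cone*
$$\{(f,\varphi):\deg\varphi\le m,\ f+\varphi(g)\ge0\text{ on }\mathbb R^n\}$$
*is a spectrahedral shadow if and only if $m\le3$.*

*Proof.* Let $m\le3$. Growth along rays with $g>0$ and with $g<0$ forces the cubic coefficient of $\varphi$ to vanish and the quadratic coefficient to be nonnegative. Thus $\varphi$ is convex. By Step 1 in the proof of Theorem 3.1, the pair $(f,\varphi)$ lies in the cone if and only if $f+\ell(g)\ge0$ and $\varphi-\ell\ge0$ for some affine $\ell$. These are two linear matrix inequalities.

Now let $m\ge4$. Suppose that the cone is a shadow, and take $U$ from Theorem 2.4. Changing the sign of $g$ if necessary, assume that it has at least two positive eigenvalues. Choose $x^0$ with $g(x^0)>0$ near which the members of $U$ are analytic.

The form $g$ is indefinite on the $g$-orthogonal complement of $x^0$. Hence there are affine coordinates $(u,v,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, centred at $x^0$, such that $g=g(x^0)+uv$ on $\{\xi=0\}$. With $\chi(t)=t^4-3t^2$, put
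$$F_\varepsilon=u^2+v^2+M\|\xi\|^2+\varepsilon^2\chi\!\left(\frac{g-g(x^0)}{\varepsilon^2}\right)+\varepsilon^3 .$$
Then $\varepsilon^{-2}F_\varepsilon(\varepsilon u,\varepsilon v,0)=P+\varepsilon$, where
$$P=u^2+v^2+u^4v^4-3u^2v^2 .$$
This polynomial of Motzkin type is nonnegative by the arithmetic–geometric mean inequality.

Since $\chi$ is bounded below, $F_\varepsilon$ is positive outside a compact set that does not depend on $M\ge1$. It is also positive on $\{\xi=0\}$. So $F_\varepsilon\ge0$ everywhere once $M=M(\varepsilon)$ is large enough.

By Lemma 4.1, $P$ is a sum of squares. Only the monomials $u,v,uv,u^2v^2$ can occur in the squared polynomials, which makes the coefficient of $u^2v^2$ in $P$ nonnegative. That coefficient is $-3$, a contradiction. ∎

## 5 Conclusion

For one scalar nonquadratic variable with polynomial data, the convexity assumption of the U-lemma can be weakened to (A1) and (A2), if the constant multiplier is replaced by one from a fixed finite-dimensional space. This gives an exact SDP for each regularizer in (RS) and each potential in (MW). The nonquadratic data cannot in general enter such a formulation linearly.

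Two questions remain open. Our proof gives no polynomial bound in $n$ on the size of the SDP. Also, we do not know whether five is the least number of powers for which Theorem 4.3 holds.
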